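# THE EXISTENCE QUESTION FOR DIFFERENTIAL OPERATORS WITH CONSTANT COEFFICIENTS: THE EXACT RANGE OF LIAPUNOV'S THEOREM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine the linear differential operators $P(D)$ with constant real coefficients, scalar or matrix valued, for which Liapunov's convexity theorem holds. The scalar ones are the products of ordinary differential operators along fixed directions. For a scalar operator that involves all the variables and has no term of order zero, we obtain a dichotomy for the problem

$$\text{minimum}\int_\Omega g(u)\,dx+\int_\Omega h(P(D)u)\,dx,$$

where $u$ has the Cauchy data of a given continuous $u_0$ with $P(D)u_0$ integrable. If the operator is such a product, a dense set of continuous $g$ yields existence for every lower semicontinuous superlinear $h$ and every $u_0$. If it is not, and $h$ is continuous and superlinear, then existence for $g=0$ and every $u_0$ forces $h$ to be convex. In this second case, moreover, existence fails for some $u_0$ for every continuous pair $(g,h)$ uniformly close to $(t^2,(s^2-1)^2)$.

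*Key words and phrases.* Calculus of variations, Liapunov's theorem, relaxed problem, bang-bang principle, approximation in measure.

## INTRODUCTION

For functions of one variable, convexity of $h$ is not needed to minimize $\int h(u')\,dt$ with fixed end points. The reason is Liapunov's theorem, which replaces a convex combination of velocities by a choice among them without moving the end points. A term $g(u)$ can be added when $g$ is concave [C-C]. Cellina and Mariconda [C-M], using a one-sided form of the theorem from [A-C], found that for scalar $u$ a dense set of continuous $g$ gives existence for every superlinear $h$; see also [F-M-O]. They described their tool as specific to dimension one, on the strength of a counterexample for vector-valued curves [A-M]. They nevertheless expected some weaker statement, such as density of the pairs $(g,h)$, to hold in general.

We ask how far these facts extend when $d/dt$ is replaced by an operator $P(D)$ in several variables. Some cases are known. Constrained bang-bang theorems for ordinary operators of higher order are in [Cf-M]. Liapunov-type theorems and existence results for $\partial_1\partial_2$ on rectangles, including problems with an obstacle, are in [B-F] and [F-P]. The existence of sets with finitely many prescribed marginals [G-K-R-S] is closely related. For the gradient, the density theorem holds when $h^{**}$ is affine on each component of $\{h^{**}<h\}$ [Ce-P]. Equations such as $|\Delta u|=1$ can be solved with Cauchy data under regularity or strict compatibility assumptions on the datum [D-M]. Finally, [K-R] gives an abstract criterion for Liapunov's theorem with infinitely many constraints, but does not tell which operators satisfy it.

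The purpose of this paper is to give the complete list. Theorem 1 states that Liapunov's theorem holds for a system with constant coefficients if and only if the complex frequencies at which its symbol is not onto lie in finitely many hyperplanes with real normals. A scalar operator must therefore be a product of ordinary differential operators. The vibrating string qualifies. The heat and telegraph operators do not, nor do the Laplace and wave operators in two or more space variables.

Theorem 2 shows that the same condition decides the existence question, for scalar operators that involve all the variables and annihilate constants. For products, the density theorem of [C-M] holds on every bounded open set. For all other operators, convexity of a continuous $h$ is *necessary* for existence with all boundary data when $g=0$. The pairs $(g,h)$ giving existence for all data are then not even dense for uniform convergence. Here Cauchy data are prescribed on the whole boundary, and they are not required to be smooth.

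The positive results adapt familiar tools: box splines [R], the extreme point argument of [L], and the points of continuity argument of [K]. The main new step is Proposition 1: the exponentials whose frequencies lie on one irreducible algebraic curve are dense *in measure*, unless the curve lies in a hyperplane with real normal. For holomorphic functions this follows from Runge's theorem, but no ellipticity turns out to be needed.

## NOTATION AND PRELIMINARY RESULTS

Throughout, $\Omega$ is a nonempty bounded open subset of $\mathbb R^n$, $D=(\partial_1,\dots,\partial_n)$, and operators have constant real coefficients. The product $\zeta\cdot x$ is bilinear. For a distribution $w$ with compact support we set $\hat w(\zeta)=\langle w,e^{-\zeta\cdot x}\rangle$, $\zeta\in\mathbb C^n$, so that the transform of $P(D)w$ is $P(\zeta)\hat w(\zeta)$. A *hyperplane with real normal* is a set $\{\zeta\in\mathbb C^n: v\cdot\zeta=c\}$ with $v\in\mathbb R^n\setminus\{0\}$ and $c\in\mathbb C$.

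For a nonzero scalar polynomial $p$, let $\mathscr S(p)$ be the real span of $p$ and all its derivatives. We use two results from [H, Theorems 10.2.1 and 10.3.2].

**(H1)** $p(D)$ has a fundamental solution $E$ such that $r(i\xi)\widehat{\chi E}(i\xi)$ is bounded on $\mathbb R^n$ for each $r\in\mathscr S(p)$ and $\chi\in C_c^\infty$.

**(H2)** If $w$ has compact support and $p(D)w\in L^2$, then $r(D)w\in L^2$ for each $r\in\mathscr S(p)$.

We also use two consequences of Bertini's theorem; see [J] and [Ch-P, §1].

**(B1)** If $R$ is an irreducible complex polynomial in $n\ge2$ variables, then $R(a_0+\zeta_1a_1+\zeta_2a_2)$ is irreducible and of the same degree for all $(a_0,a_1,a_2)$ outside a proper algebraic subset of $\mathbb C^{3n}$.

**(B2)** Every finite subset of an irreducible complex algebraic variety of positive dimension lies on an irreducible algebraic curve in that variety.

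**Definition.** A nonzero real polynomial $p$ *splits* if it is a constant multiple of a finite product $\prod_j p_j(v_j\cdot\zeta)$, where $v_j\in\mathbb R^n\setminus\{0\}$ and the $p_j$ are real polynomials in one variable. It *involves all the variables* if it is not a polynomial in fewer than $n$ real linear forms.

We may always take each $p_j(s)$ to be $s-\alpha$ or $(s-\alpha)^2+\beta^2$ with $\beta>0$. By unique factorization, $p$ splits if and only if the zero set of each of its irreducible complex factors is a hyperplane with real normal.

**Lemma 1.** *Let $p$ split. There are a finite set $\Sigma\subset\mathbb R^n$ containing $0$ and a constant $C$ with the following property. For every small $t>0$ there is a finite measure $B_t\ge0$, supported in $\{|x|\le Ct\}$, such that*

$$\mu_t:=p(D)B_t=\sum_{z\in\Sigma}c_z(t)\,\delta_{tz},\qquad \sum_{z\in\Sigma}|c_z(t)|=1 .$$

*Proof.* According to the form of $p_j$, let $b_j(s)$ be $e^{\alpha s}$ or $e^{\alpha s}\sin\beta(t-|s|)$ on $[-t,t]$, and zero elsewhere. For small $t$ it is nonnegative, and $p_j(d/ds)b_j$ is a combination of Dirac masses at $0,\pm t$. Let $B_t$ be the convolution of the images of the measures $b_j\,ds$ under $s\mapsto sv_j$. Then $p(D)B_t$ is a measure carried by $t\Sigma$, where $\Sigma=\{\sum\epsilon_jv_j:\epsilon_j=0,\pm1\}$. It is not zero, since $p\hat B_t\not\equiv0$, so we can normalize it. □

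The next lemma replaces the one-sided lemma of [C-M].

**Lemma 2.** *Let $p$ split and involve all the variables. Then $p(D)$ has a locally bounded fundamental solution. Moreover, let $A$ be a compact set of positive measure in an open ball. Then there are continuous functions $w_k\ge0$, with compact support in that ball, such that*

$$w_k\to0\ \text{uniformly},\qquad |p(D)w_k|\le\chi_A,\qquad \inf_k\|p(D)w_k\|_{L^1}>0 .$$

*Proof.* Changing signs, we may assume that the $v_j$ lie in an open half-space. Each $p_j(v_j\cdot D)$ has a fundamental solution that is a measure on the ray $\mathbb R_+v_j$ with locally bounded linear density. These measures are supported in a pointed cone, so their convolution is defined. Up to a constant it is a fundamental solution $E$ of $p(D)$. Since $n$ of the $v_j$ are independent, the convolution of the corresponding factors is a locally bounded function, and so is $E$.

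Set $A_t=\{x:x+t\Sigma\subset A\}\subset A$. Then $|A_t|\to|A|$ as $t\to0$. For measurable $G\subset A_t$, let $w=B_t*\chi_G\ge0$. We have $|p(D)w|=|\mu_t*\chi_G|\le\chi_A$. The functions $B_t=E*\mu_t$ are bounded uniformly in $t$, so $w$ is continuous and $\|w\|_\infty=O(t^n)$. Its support lies in the ball when $t$ is small.

It remains to choose $G$. Divide $A_t$ into finitely many measurable pieces, each of diameter smaller than the distances between points of $t\Sigma$. Put each piece in $G$ independently with probability $1/2$. Take $z$ with $|c_z|\ge1/\#\Sigma$. For $x\in A_t+tz$, switching the piece that contains $x-tz$ changes $\mu_t*\chi_G(x)$ by $\pm c_z$. Hence the expectation of $|\mu_t*\chi_G(x)|$ is at least $|c_z|/2$. For some $G$, therefore, $\|p(D)w\|_{L^1}\ge|A_t|/(2\#\Sigma)$. Let $t\to0$ along a sequence. □

We turn to the tools for the negative results. The use of a branch at infinity is suggested by the construction of null solutions in [H, §8.6].

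**Lemma 3.** *Let $\zeta(s)=\omega s^k+O(|s|^{k-1})$ be holomorphic for $|s|>R$, with values in $\mathbb C^n$, where $k\ge1$ and $\nu=\operatorname{Re}\omega\ne0$. Let $\mu_1,\mu_2$ be complex measures with compact supports in $\{\nu\cdot x\le c-\delta\}$ and $\{\nu\cdot x\ge c+\delta\}$ respectively, where $\delta>0$. If $\hat\mu_1+\hat\mu_2$ vanishes at every $\zeta(s)$, so do $\hat\mu_1$ and $\hat\mu_2$.*

*Proof.* After a translation, $c=0$. On a half-plane $\operatorname{Im}\tau\ge R'>R^k$, set

$$\Phi(\tau)=\hat\mu_1(\zeta(\tau^{1/k}))=-\hat\mu_2(\zeta(\tau^{1/k})).$$

Since $\zeta(\tau^{1/k})=\omega\tau+o(|\tau|)$, we have $|\Phi(\tau)|\le Ce^{M|\tau|}$ for some $C,M$. On the line $\tau=r+iR'$,

$$|e^{-\zeta\cdot x}|=e^{-r\,\nu\cdot x+o(|r|)}$$

uniformly for bounded $x$. Using $\mu_1$ for $r<0$ and $\mu_2$ for $r>0$, we obtain

$$|\Phi(r+iR')|\le C'e^{-\delta|r|/2}.\tag{1}$$

By the Phragmén–Lindelöf theorem, applied in two quadrants, $e^{iM\tau}\Phi(\tau)$ is bounded in the half-plane. For a nonzero bounded holomorphic function, the logarithm of the modulus is integrable on the boundary against $dr/(1+r^2)$. This is incompatible with (1). Hence $\Phi=0$, and the conclusion follows by analytic continuation. □

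For $\Gamma\subset\mathbb C^n$, let $V_\Gamma$ be the complex span of the functions $e^{-\zeta\cdot x}$, $\zeta\in\Gamma$.

**Proposition 1.** *Let $\Gamma$ be an irreducible algebraic curve contained in no hyperplane with real normal. Then every measurable function on $\Omega$ is a limit in measure of elements of $V_\Gamma$.*

*Proof.* Let $\mathscr M$ be the closure of $V_\Gamma$ in measure. Consider the subspaces $L\subset\mathbb R^n$ such that

$$e^{-(\zeta+\eta)\cdot x}\in\mathscr M\qquad\text{for all }\zeta\in\Gamma,\ \eta\in L+iL.\tag{2}$$

The zero subspace is one of them; take one of largest dimension. If $L=\mathbb R^n$, the Stone–Weierstrass theorem concludes the proof. Suppose that $L\ne\mathbb R^n$, and let $\pi$ be the complex linear extension of the orthogonal projection onto $L^\perp$.

The curve $\Gamma$ is parametrized by meromorphic functions on a compact connected Riemann surface. By assumption $\pi\zeta$ is not constant on it, so it has a pole. In a local coordinate $1/s$ at the pole, $\pi\zeta=\omega s^k+O(|s|^{k-1})$ with $\omega\ne0$. Rotating $s$, we may assume $\nu=\operatorname{Re}\omega\ne0$. Note that $\nu\in L^\perp$.

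Fix $c\in\mathbb R$ and $\delta>0$, and set $X=\{x\in\overline\Omega:|\nu\cdot x-c|\ge\delta\}$. Let a measure on $X$ annihilate $V_{\pi\Gamma}$. By Lemma 3 and analytic continuation on the surface, so does its restriction to $\{\nu\cdot x>c\}$. By the Hahn–Banach theorem, each function

$$\chi_{\{\nu\cdot x>c\}}\,e^{-\pi\zeta\cdot x},\qquad\zeta\in\Gamma,$$

is then a uniform limit on $X$ of elements of $V_{\pi\Gamma}$. Multiply by $e^{-\eta\cdot x}$ with $\eta\in L+iL$, use (2), and let $\delta\to0$. Since $\zeta-\pi\zeta\in L+iL$, we find that

$$\chi_{\{\nu\cdot x>c\}}\,e^{-(\zeta+\eta)\cdot x}\in\mathscr M$$

for all $c$, $\zeta$ and $\eta$ as above. For $\tau\in\mathbb C$, the function $e^{-\tau\nu\cdot x}$ is a uniform limit on $\Omega$ of combinations of these characteristic functions. So $L+\mathbb R\nu$ satisfies (2), a contradiction. □

We say that $\varphi$ *annihilates* a space $V$ if $\int\varphi q=0$ for all $q\in V$. In Markov's moment problem, the sign of a test function is determined by its moments among functions bounded by one [K-N]. The next proof iterates that observation.

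**Lemma 4.** *Let $V_1,V_2,\dots$ be complex subspaces of $C(\overline\Omega)$, each dense in measure, and let $\epsilon>0$. There are a measurable $K\subset\Omega$ with $|\Omega\setminus K|<\epsilon$ and a measurable $\sigma:\Omega\setminus K\to\{-1,1\}$ such that a real $\varphi\in L^\infty(\Omega)$ must vanish in each of the following cases:*

(i) *$\varphi$ annihilates some $V_k$, and $\varphi=0$ on $\Omega\setminus K$;*

(ii) *$\varphi$ annihilates $V_1$, and $\sigma\varphi\le0$ on $\Omega\setminus K$.*

*Proof.* For each $k$ and each member of a countable dense subset of $C(\overline\Omega)$, choose a sequence in $V_k$ converging to that member a.e. By Egorov's theorem there are sets $K=K_0\subset K_1\subset\cdots$, with $|\Omega\setminus K_r|<2^{-r}\epsilon$, on each of which every one of these sequences converges uniformly. Thus each $V_k$ is dense in each $L^1(K_r)$. This proves (i).

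We define inductively real parts $q_j$ of elements of $V_1$, and functions $\sigma_j:\Omega\setminus K\to\{-1,1\}$, starting from $q_0=0$ and $\sigma_0=1$. Given them up to the index $j$, set

$$\epsilon_j=2^{-j}\Big(1+\max_{i\le j}\|q_i\|_\infty\Big)^{-1}.$$

Approximating $\sigma_j\chi_{\Omega\setminus K}$ in $L^1(K_r)$ with $r$ large, we find $q_{j+1}$ such that

$$\int_K|q_{j+1}|<\epsilon_j,\qquad \big|\{x\in\Omega\setminus K:|q_{j+1}-\sigma_j|>1/2\}\big|<\epsilon_j.\tag{3}$$

Let $\sigma_{j+1}$ be $1$ where $q_{j+1}\ge0$ and $-1$ elsewhere. Then $|\{\sigma_{j+1}\ne\sigma_j\}|<\epsilon_j$. So $\sigma_j$ converges a.e. to some $\sigma$ with $|\{\sigma\ne\sigma_j\}|\le2\epsilon_j$, and

$$0\le\int_{\Omega\setminus K}(|q_j|-\sigma q_j)\le4\epsilon_j\|q_j\|_\infty\to0 .$$

In case (ii) we have $\varphi=-\sigma|\varphi|$ off $K$ and $\int_\Omega q_j\varphi=0$. Hence

$$\int_{\Omega\setminus K}|q_j||\varphi|=\int_Kq_j\varphi+\int_{\Omega\setminus K}(|q_j|-\sigma q_j)|\varphi|\to0 .$$

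By (3), $|q_j|\ge1/2$ on $\Omega\setminus K$ outside a set whose measure tends to zero. So $\varphi=0$ off $K$, and (i) applies. □

The last lemma will make the data of our counterexamples continuous.

**Lemma 5.** *Let $p$ be a nonzero real polynomial that does not split. Then $n\ge2$, and there are real linear coordinates $x=(x',x'')\in\mathbb R^2\times\mathbb R^{n-2}$, with dual coordinates $(\zeta',\zeta'')$, such that:*

(i) *for a dense set of $\eta\in\mathbb R^{n-2}$, $p(\cdot,\eta)$ vanishes on an irreducible curve in $\mathbb C^2$ that is not a line with real normal;*

(ii) *$p(D',0)$ has a real fundamental solution in $L^2_{\rm loc}(\mathbb R^2)$.*

*Proof.* Some irreducible complex factor $R$ of $p$ does not define a hyperplane with real normal; in particular $n\ge2$. For almost every real triple $(a_0,a_1,a_2)$, the equation $R(a_0+\zeta_1a_1+\zeta_2a_2)=0$ defines an irreducible curve that is not a line with real normal. If $\deg R\ge2$, this follows from (B1). If $\deg R=1$, it holds because the real and imaginary parts of $\nabla R$ are independent.

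Next, $p_0(\zeta')=p(\zeta_1a_1+\zeta_2a_2)$ involves both variables for almost every real pair $(a_1,a_2)$. Indeed, the exceptional pairs are those for which the two partial derivatives of $p_0$ are linearly dependent, and they form an algebraic set. Suppose that every pair were exceptional, and fix $a_1$ at which the principal part of $p$ is not zero. Then $p(\zeta_1a_1+\zeta_2a_2)=r(\zeta_1+\lambda(a_2)\zeta_2)$, where $r(s)=p(sa_1)$. The coefficient of $\zeta_1^{\deg p-1}\zeta_2$ shows that $\lambda$ is linear. So $p=r\circ\lambda$ would split.

By Fubini's theorem we can choose independent $a_1,a_2$ for which $p_0$ involves both variables and almost every $a_0$ is good. Completing them to a basis of the frequency space gives (i), with $p_0=p(\cdot,0)$.

For (ii), let $N(\xi)$ be the sum of $|r(i\xi)|$ over a basis of $\mathscr S=\mathscr S(p_0)$. By (H1) it suffices to show that $1/N\in L^2(\mathbb R^2)$, for we can then take the real part of the fundamental solution. This property is invariant under real linear changes of variables. Since $\deg p_0\ge2$, the space $\mathscr S$ contains polynomials of degrees $0$, $1$ and $2$.

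Suppose that $\mathscr S$ contains two independent linear forms. Then it contains a nonzero quadratic form, which we may take to be $\zeta_1\zeta_2$, $\zeta_1^2$ or $\zeta_1^2+\zeta_2^2$. So $N$ dominates a positive multiple of $(1+|\xi_1|)(1+|\xi_2|)$ or of $1+\xi_1^2+|\xi_2|$. In both cases $1/N\in L^2$.

Otherwise we may assume that the linear forms in $\mathscr S$ are the multiples of $\zeta_1$. Take an element of $\mathscr S$ of least degree among those depending on $\zeta_2$. Its derivatives do not depend on $\zeta_2$, so it is a multiple of $\zeta_2+r(\zeta_1)$, and necessarily $\deg r\ge2$. If $\deg r>2$, then $\zeta_1^2\in\mathscr S$. If $\deg r=2$, the real part of $i\xi_2+r(i\xi_1)$ is a polynomial of degree two in $\xi_1$ alone. In either case, for some $c>0$,

$$N(\xi)\ge c\,\big(1+\xi_1^2+|\xi_2+\operatorname{Im}r(i\xi_1)|\big).$$

Integrating first in $\xi_2$ shows that $1/N\in L^2$. □

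## MAIN RESULTS

Let $P$ be an $l\times m$ matrix of real polynomials, and set $Z=\{\zeta\in\mathbb C^n:\operatorname{rank}P(\zeta)<l\}$. Functions on $\Omega$ are extended by zero.

**Theorem 1.** *The following are equivalent.*

(i) *For every $e\in L^1(\Omega,\mathbb R^l)$ and every measurable $\theta:\Omega\to[0,1]$, there are a measurable $F\subset\Omega$ and an $\mathbb R^m$-valued distribution $w$ supported in $\overline\Omega$ such that $P(D)w=(\chi_F-\theta)e$.*

(ii) *$Z$ is contained in finitely many hyperplanes with real normals.*

(iii) *$PQ=pI$ for a real polynomial matrix $Q$ and a polynomial $p$ that splits.*

*If they fail, then for every $\epsilon>0$ there are a coordinate vector $e\in\mathbb R^l$ and a measurable $\theta:\Omega\to\{0,\frac12,1\}$, equal to $\frac12$ outside a set of measure less than $\epsilon$, with the following property. If $\theta':\Omega\to[0,1]$ is measurable and $P(D)w=(\theta'-\theta)e$ for some $w$ with compact support, then $\theta'=\theta$ a.e.*

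When $P(D)=d/dt$ acts on $\mathbb R^l$-valued functions on an interval, (i) says that $\int_Fe=\int\theta e$ for some $F$. This is Liapunov's theorem. For a scalar operator, (ii) says that $P$ splits.

*Proof.* *Claim* (a). Condition (ii) implies (iii).

*Proof of the claim.* A product of factors $(v\cdot\zeta-c)(v\cdot\zeta-\bar c)$ vanishes on $Z$. By the Nullstellensatz, a power $p$ of it belongs to the ideal generated by the $l\times l$ minors of $P$. By Cramer's rule, each such minor times $I$ has the form $PQ'$ with $Q'$ polynomial. Combine these identities and take real parts.

*Claim* (b). Condition (iii) implies (i).

*Proof of the claim.* Let $E$ be a real fundamental solution of $p(D)$. Let $\mathscr C$ be the set of measurable $\theta':\Omega\to[0,1]$ such that $E*((\theta'-\theta)e)$ is supported in $\overline\Omega$. It is convex and weak\* compact in $L^\infty$, and it contains $\theta$. So it has an extreme point $\theta'$. If $\theta'=\chi_F$, then $w=Q(D)\big(E*((\chi_F-\theta)e)\big)$ satisfies (i).

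Otherwise $\delta\le\theta'\le1-\delta$ on a compact $A\subset\Omega$ of positive measure, for some $\delta>0$. Take $\Sigma$, $B_t$, $\mu_t$ from Lemma 1, and let $\Sigma_k$ be the sum of $k$ copies of $\Sigma$. Since $\#\Sigma_k$ grows at most polynomially, we can fix $k$ with

$$(l-1)\,\#\Sigma_{k+1}<l\,\#\Sigma_k.\tag{4}$$

For small $t$ there is a set $A'$ of positive measure whose translates $A'+tz$, $z\in\Sigma_{k+1}$, are disjoint and contained in $A$. For $x\in A'$, consider the system

$$\sum_{z\in\Sigma_{k+1}}\vartheta_z\,e(x+tz)\,\delta_{x+tz}=\mu_t*\sum_{z\in\Sigma_k}y_z\,\delta_{x+tz}\tag{5}$$

in the unknowns $\vartheta_z\in\mathbb R$ and $y_z\in\mathbb R^l$. By (4) it has more unknowns than equations. Gaussian elimination gives a solution of norm one depending measurably on $x$. The $\vartheta_z$ cannot all vanish, because convolution by $\mu_t$ is injective on distributions with compact support.

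Set $\vartheta(x+tz)=\vartheta_z(x)$ and $y(x+tz)=y_z(x)$, and let both functions be zero elsewhere. Integrating (5) over $A'$ gives

$$\vartheta e=\mu_t*y=p(D)(B_t*y).$$

Hence $E*(\vartheta e)=B_t*y$, which is supported in $\Omega$ for small $t$. Since $\vartheta\ne0$ and $|\vartheta|\le\chi_A$, the functions $\theta'\pm\delta\vartheta$ are distinct elements of $\mathscr C$. This contradicts extremality.

*Claim* (c). If (ii) fails, the last assertion holds; in particular (i) fails.

*Proof of the claim.* Some irreducible component $Z_0$ of $Z$ lies in no hyperplane with real normal. Fix $\zeta_0\in Z_0$. The subspaces $\{v\in\mathbb R^n:v\cdot(\zeta-\zeta_0)=0\}$, $\zeta\in Z_0$, have trivial intersection, and so do finitely many of them. By (B2), $Z_0$ contains an irreducible curve $\Gamma$ lying in no hyperplane with real normal.

For each $\zeta\in\Gamma$, some coordinate vector is outside the range of $P(\zeta)$. One such vector $e$ serves for uncountably many $\zeta\in\Gamma$. Suppose that $P(D)w=\varphi e$, with $w$ of compact support. Then $\hat\varphi$ vanishes at those points, hence on all of $\Gamma$. Thus $\varphi$ annihilates $V_\Gamma$.

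By Proposition 1 we can apply Lemma 4 with every $V_k=V_\Gamma$. Set $\theta=1/2$ on $K$ and $\theta=(1+\sigma)/2$ off $K$. Then $\varphi=\theta'-\theta$ satisfies $\sigma\varphi\le0$ off $K$, so it vanishes. □

Theorem 1 settles the bang-bang principle for wave equations with distributed control.

**Corollary.** *Let $\Omega\subset(0,T)\times\mathbb R^d$, $d\ge1$, and $\gamma,\kappa\in\mathbb R$. For measurable $f:\Omega\to[-1,1]$, let $u_f$ be the solution of*

$$u_{tt}+\gamma u_t-\Delta u+\kappa u=f\quad\text{in }\mathbb R\times\mathbb R^d$$

*that vanishes for $t<0$. Every state $(u_f(T),\partial_tu_f(T))$ is also reached by a control equal to $\pm1$ a.e. in $\Omega$ if and only if $d=1$ and $4\kappa=\gamma^2$.*

*Proof.* The symbol $(\tau+\gamma/2)^2-\sum\zeta_j^2+\kappa-\gamma^2/4$ splits exactly in the stated case. In that case, apply (i) with $e=2$ and $\theta=(1+f)/2$, and put $f'=2\chi_F-1$ in $\Omega$. By uniqueness for the Cauchy problem, $u_{f'}-u_f=w$, which vanishes for $t>T$.

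In the other cases, take $f=2\theta-1$, with $\theta$ from the last assertion of the theorem and $\epsilon<|\Omega|$. If $f'$ leads to the same state, then $u_{f'}-u_f$ has compact support, by finite speed of propagation. So $f'=f$, which vanishes on a set of positive measure. □

From now on $P$ is scalar. Let $W_0$ be the space of $w\in L^1(\mathbb R^n)$ such that $P(D)w\in L^1(\mathbb R^n)$ and both $w$ and $P(D)w$ vanish a.e. outside $\Omega$. These are the functions with zero Cauchy data. For $d/dt$ on an interval they form $W_0^{1,1}$; for the Laplacian on a smooth domain they satisfy the clamped boundary conditions. A *datum* is a function $u_0\in C(\overline\Omega)$ with $P(D)u_0\in L^1(\Omega)$, the derivatives being taken in $\Omega$. For $g$ continuous and bounded below, we consider

**Problem P.** Minimize

$$I(u)=\int_\Omega g(u(x))\,dx+\int_\Omega h(P(D)u(x))\,dx,\qquad u\in u_0+W_0 .$$

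**Growth condition G.** The function $h:\mathbb R\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, and $h(s)/|s|\to+\infty$ as $|s|\to\infty$.

Under (G), every point of the graph of the bipolar $h^{**}$ at finite height is a convex combination of two points of the graph of $h$ [E-T, Chapter IX, §3].

**Definition.** $\mathscr D$ is the set of continuous $g:\mathbb R\to\mathbb R$ that are bounded below and monotone in some neighbourhood of each point.

The set $\mathscr D$ contains $0$. Every continuous function bounded below is a uniform limit of elements of $\mathscr D$: interpolate it on a fine, locally finite set of nodes by a function that is constant near each node and affine in between. In particular, $\mathscr D$ is dense in $C(\mathbb R)$ for uniform convergence on compact sets.

**Theorem 2.** *Let $P$ involve all the variables and satisfy $P(0)=0$.*

(i) *If $P$ splits, Problem* (P) *has a solution for every $g\in\mathscr D$, every $h$ satisfying* (G) *and every datum.*

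(ii) *If $P$ does not split, let $h:\mathbb R\to\mathbb R$ be continuous and satisfy* (G). *Assume either that $g=0$ and $h$ is not convex, or that $g$ is continuous, attains its minimum on $\mathbb R$, and $h^{**}(0)<h(0)$. Then there is a datum, with $P(D)u_0$ bounded, for which Problem* (P) *has no solution.*

*Proof.* Since $P(0)=0$,

$$\int_\Omega P(D)w\,dx=0\qquad\text{for every }w\in W_0.\tag{6}$$

We first prove (i), and may assume $\inf I<\infty$. Let $I^{**}$ be the functional with $h^{**}$ in place of $h$. Let $S$ be the set of $w\in W_0$ such that $u_0+w$ minimizes $I^{**}$.

*Claim* (a). The set $S$ is nonempty and compact for uniform convergence. The map $w\mapsto P(D)w$ from $S$ to $L^1$ has a point of continuity.

*Proof of the claim.* Let $E$ be the locally bounded fundamental solution from Lemma 2. Each $w\in W_0$ equals $E*\varphi$ with $\varphi=P(D)w$, so it is continuous. On a sublevel set of $I^{**}$ the functions $\varphi$ are equi-integrable, by (G). For $x,y$ in a fixed bounded set and any $M>0$,

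$$|w(x)-w(y)|\le M\,\|E(x-\cdot)-E(y-\cdot)\|_{L^1(\Omega)}+C\int_{\{|\varphi|>M\}}|\varphi| .$$

So the functions $w$ are equicontinuous, and they are also uniformly bounded. Every sequence in a sublevel set thus has a subsequence along which $w$ converges uniformly and $P(D)w$ converges weakly in $L^1$. The limit belongs to $W_0$, and $I^{**}$ is lower semicontinuous along the subsequence. This proves the first assertion.

If $\rho_j$ are mollifiers, the maps $w\mapsto(P(D)\rho_j)*w$ are continuous from $S$ to $L^1$ and converge pointwise to $w\mapsto P(D)w$. Baire's theorem gives the second assertion.

*Claim* (b). If $w$ is such a point of continuity, then $u=u_0+w$ solves (P).

*Proof of the claim.* Since $I^{**}\le I$, it suffices to show that $h(P(D)u)=h^{**}(P(D)u)$ a.e. Suppose not. The set $\{h^{**}<h\}$ is covered by countably many open intervals on which $h^{**}$ is affine. So there are one such interval, a number $\delta>0$ and a compact $A\subset\Omega$ of positive measure such that both $P(D)u(x)\pm\delta$ lie in that interval for all $x\in A$.

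Let $x_0$ be a density point of $A$. For some $\rho>0$, $g$ is monotone on $[u(x_0)-2\rho,u(x_0)+2\rho]$. Choose an open ball in $\Omega$, centred at $x_0$, on which $|u-u(x_0)|<\rho$. Shrink $A$ to a compact subset of this ball of positive measure, and take $w_k$ from Lemma 2.

Set $u_k=u+\delta w_k$ if $g$ is nonincreasing on the above interval, and $u_k=u-\delta w_k$ otherwise. For large $k$ we have $g(u_k)\le g(u)$ in $\Omega$. Since $|P(D)w_k|\le\chi_A$, the difference $h^{**}(P(D)u_k)-h^{**}(P(D)u)$ is a constant multiple of $P(D)w_k$, and its integral vanishes by (6). Hence $u_k-u_0\in S$. But $u_k\to u$ uniformly, while $P(D)u_k$ does not converge to $P(D)u$ in $L^1$. This contradiction proves the claim, and with it (i).

We now prove (ii). Choose $c$ with $h^{**}(c)<h(c)$, taking $c=0$ under the second assumption. By (6), subtracting an affine function from $h$ changes $I$ by a constant. Subtracting one that supports $h^{**}$ at $c$, we may assume that

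$$h\ge0,\qquad h(c)>0,\qquad a:=\min\{h=0\}<c<b:=\max\{h=0\}.$$

*Claim* (c). Suppose that $g(u_0)=\min g$ in $\Omega$ and that $f=P(D)u_0$ takes its values in $\{a,b,c\}$. Then $\inf I=|\Omega|\min g$.

*Proof of the claim.* Only the upper bound needs proof. Let $P_M$ be the principal part of $P$, of degree $M\ge1$, and choose $\nu\in\mathbb R^n$ with $P_M(\nu)\ne0$. Fix $\epsilon>0$. Take $\chi\in C_c^\infty(\Omega,[0,1])$ equal to the characteristic function of $\{f=c\}$ outside a set of measure less than $\epsilon$. Take a smooth periodic $\psi$ with mean zero and values in $[a-c,b-c]$, equal to $a-c$ or $b-c$ outside a fraction $\epsilon$ of its period. Let $\Psi$ be periodic with $\Psi^{(M)}=\psi$, and set

$$w_k(x)=\frac{\chi(x)\,\Psi(k\,\nu\cdot x)}{k^MP_M(\nu)} .$$

Then $w_k\to0$ uniformly, and $P(D)w_k=\chi\,\psi(k\nu\cdot x)+O(1/k)$. For large $k$, the function $f+P(D)w_k$ is bounded independently of $\epsilon$. It is within $O(1/k)$ of $\{a,b\}$ outside a set of measure at most $C\epsilon$. Therefore $\limsup I(u_0+w_k)\le|\Omega|\min g+C'\epsilon$, which proves the claim.

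For such a datum, a solution $u=u_0+w$ would have to satisfy

$$g(u)=\min g\quad\text{and}\quad h(P(D)u)=0\qquad\text{a.e. in }\Omega.\tag{7}$$

*Claim* (d). There is a datum as in Claim (c) for which (7) is impossible.

*Proof of the claim.* Let $Y$ be the closed set of minimum points of $g$.

Suppose first that $Y$ contains no interval; then $c=0$. Take $u_0\equiv t_0\in Y$, and assume (7). Then $P(D)w$ is bounded. The space $\mathscr S(P)$ contains a nonzero real linear form $v\cdot\zeta$, so $v\cdot Dw\in L^2$ by (H2). On almost every line parallel to $v$, the function $t_0+w$ is therefore continuous, has values in $Y$, and equals $t_0$ far away. It follows that $w=0$. Then (7) gives $h(0)=0$, which is false.

Suppose now that $Y$ contains an open interval, with centre $t_0$. Use the coordinates of Lemma 5, and let $\Omega'$ be the projection of $\Omega$ on the $x'$-plane. Take a dense sequence $(\eta_k)$ in $\mathbb R^{n-2}$ and curves $\Gamma_k$ as in Lemma 5(i). (If $n=2$, the variable $x''$ is absent and one curve suffices.) By Proposition 1, Lemma 4 applies on $\Omega'$ to the spaces $V_{\Gamma_k}$, with any $\epsilon<|\Omega'|$. Define $f$ on $\Omega'$ by

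$$f=c\ \text{ on }K,\qquad f=b\ \text{ on }\{\sigma=1\},\qquad f=a\ \text{ on }\{\sigma=-1\}.$$

With the fundamental solution $E$ from Lemma 5(ii), set

$$u_0(x)=t_0+(E*f)(x').$$

This function is continuous, and $P(D)u_0=f(x')$ in $\Omega$. If $g=0$, then $g(u_0)=\min g$ trivially. Otherwise $c=0$, and $|u_0-t_0|\le C\|f\|_{L^2}\le C'\sqrt\epsilon$ on $\Omega$. So $u_0$ has values in $Y$ when $\epsilon$ is small. In both cases Claim (c) applies.

Assume (7), and set $\varphi=P(D)w$. Since $a\le P(D)u\le b$, the function $\varphi$ is bounded and

$$\sigma(x')\,\varphi(x',x'')\le0\qquad\text{for }x'\in\Omega'\setminus K.\tag{8}$$

Since $\hat\varphi=P\hat w$, the real bounded function

$$\varphi_k(x')=\int\varphi(x',x'')\,e^{-\eta_k\cdot x''}\,dx''$$

annihilates $V_{\Gamma_k}$. By (8) and Lemma 4(ii), $\varphi_1=0$. By (8) again, $\varphi=0$ a.e. for $x'\notin K$. Lemma 4(i) now gives $\varphi_k=0$ for every $k$. For almost every $x'$, the Laplace transform of $\varphi(x',\cdot)$ thus vanishes on a dense subset of $\mathbb R^{n-2}$. Hence $\varphi=0$.

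It follows that $P(D)u=c$ on $\{x\in\Omega:x'\in K\}$, a set of positive measure. Since $h(c)>0$, this contradicts (7). □

*Remarks.* (a) Part (ii) applies to every continuous pair with

$$|g(t)-t^2|\le\tfrac14,\qquad |h(s)-(s^2-1)^2|\le\tfrac14\qquad\text{on }\mathbb R .$$

So, when $P$ is as in (ii), the pairs giving existence for all data are not dense for uniform convergence on $\mathbb R$. The same is true for uniform convergence on compact sets, if $g$ is restricted to functions tending to $+\infty$ at infinity. The bad datum depends on the pair. This concerns scalar functions of several variables, and says nothing about the vector-valued curves mentioned in [C-M].

(b) The data in (ii) are in general not smooth. If $h$ may depend on $x$, the same obstruction appears with smooth data. Let $P(D)$ be the Laplacian, with $n\ge2$, or the heat operator. Take a compact subset $K'$ of positive measure of the set $K$ in the proof of Theorem 1, and a smooth $\rho\ge0$ vanishing exactly on $K'$. Set $g=0$ and

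$$h(x,s)=(s-1)^2\big((s+1)^2+\rho(x)\big).$$

A solution $u_0$ of $P(D)u_0=1-\chi_{K'}$ near $\overline\Omega$ is continuous, and smooth off $K'$. It therefore has the Cauchy data of a smooth function. The construction in Claim (c) of the last proof shows that the infimum is $0$. A minimizer $u$ would make $P(D)(u-u_0)$ vanish off $K'$ and equal $\pm1$ on $K'$, which Lemma 4(i) excludes.

(c) The assumption $P(0)=0$ cannot be dropped from (i). Take $P(D)=d/dt+1$, $g(t)=\max(|t|-1,0)$, $h(s)=((s+1)^2-1)^2+s/2$ and $u_0\equiv-1$. The linear term of $h$ turns $g$ into $g(t)+t/2$, whose only minimum point is $-1$. The classical sawtooth argument then shows that there is no solution.

(d) Cauchy data on the whole boundary are the counterpart of fixing both end points of a curve. We do not know whether the density theorem holds for the Laplacian when only the boundary values of $u$ are prescribed.
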